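# MODEL-FREE SCREENING WITHOUT A MODEL FOR THE COVARIATES: A 1/log n THRESHOLD UNDER THE SPARSE PARITY HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Model-free forward screening rests on one signal condition: whatever has been selected so far, some missing active covariate has conditional signal at least $\omega$. Known guarantees either add a model for the covariates or need a sample size exponential in $1/\omega$, although a polynomial sample size suffices for best subset search. We show that the exponential cost is a computational barrier. We consider $p\ge n$ categorical covariates with $q\ge8$ levels and an arbitrary joint law, a fixed number $s$ of active covariates, and $\log p\le n/\log^4n$. If the signal is measured by cumulative divergence, forward screening succeeds in nearly linear time once $\omega$ exceeds a constant multiple of $1/\log n$. Below a smaller multiple, safely discarding even half of the covariates is as hard as learning sparse parities with noise. It then takes $p^{\Omega(s)}$ operations under the usual hardness hypothesis, and $p^{\Omega(s)}$ statistical queries unconditionally. For the signal measure of Azadkia and Chatterjee, under the same hypothesis, the threshold is $\log q/\log n$ up to a factor that tends to one as $q$ grows, provided $\log p$ is at most a small power of $n$.

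KEY WORDS: Cumulative divergence; forward screening; Markov blanket; sparse parity; statistical-computational gap; sure screening property.

## 1. INTRODUCTION

Feature screening, introduced by Fan and Lv (2008), aims to discard most of a very large set of covariates quickly without losing any that matter. Ideally it should need no regression model and should tolerate any dependence among the covariates. Forward procedures are the natural candidates, because they judge each covariate conditionally on those already selected.

Zhou, Zhu, Xu and Li (2020) built such a procedure on the cumulative divergence (CD). Their Assumption A3 says that, for every working set, some missing active covariate has conditional CD at least $\omega$. Their theory allows $\omega$ to be a negative power of $n$. However, their Assumption A2 asks that the regression of each covariate on the selected ones have a known parametric form. The response is free of a model, but the covariates are not.

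Azadkia and Chatterjee (2021) and Huang, Deb and Sen (2022) use the same kind of signal condition with no parametric assumption. Their procedures may condition on about $1/\omega$ covariates, and nonparametric estimation in that dimension has an exponential cost. The same cost appears in the greedy algorithm of Bresler (2015). In Markov blanket discovery it is known as the data inefficiency of forward selection (Tsamardinos, Aliferis and Statnikov, 2003; Peña et al., 2007). Searching over small subsets avoids it, but takes about $p^s$ operations for $s$ active covariates. This leaves a basic question. Under the signal condition alone, can any procedure be both fast and economical with data?

Existing lower bounds do not answer it. Hardness results based on parities (Blum et al., 1994; Bresler, Gamarnik and Shah, 2014) use laws in which no single covariate carries any signal, which the condition excludes. For independent covariates, Joshi, Misiakiewicz and Srebro (2024) show that fixed models whose variables can be detected one at a time need only $O(p)$ statistical queries. Franquesa Monés, Zhang and Uhler (2026) count calls to an exact independence oracle, so sample size plays no role there. The gaps of Servedio (2000) concern specially built cryptographic function classes.

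In this paper we answer the question in the negative, assuming that sparse parity with noise is hard. For categorical covariates with at least eight levels and fixed sparsity, the contributions are these. (1) The smallest CD signal that an efficient procedure can exploit has order $1/\log n$, whereas order $(\log p/n)^{1/2}$ suffices for best subset search. Some restriction on the design, such as A2, is therefore indispensable. (2) The lower bound holds even if *every* active covariate has this signal given *every* set of other covariates. For statistical query procedures it needs no hypothesis. (3) For the signal measure of Azadkia and Chatterjee, plain forward screening also attains the best leading constant, in the limit of many levels and with $\log p$ at most a small power of $n$.

The proofs borrow several tools. Hiding dependence in the fine structure of a conditioning variable goes back to Shah and Peters (2020). Collision arguments for discrete conditioning variables appear in Canonne et al. (2018) and Kim et al. (2022), and Poisson moment matching in, for example, Wu and Yang (2016). The new step is to give the active covariates a signal under all $2^{p-1}$ conditioning sets at once, while the sample reveals nothing about which covariates have it.

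Section 2 defines the signal conditions. Section 3 gives the upper bounds and Section 4 the lower bounds. Section 5 lists what remains open. The proofs are in the Appendix.

## 2. THE SIGNAL CONDITIONS

Let $Y$ be real and let $\mathbf x=(X_1,\dots,X_p)$ take values in $\{1,\dots,q\}^p$. We observe $n$ independent copies of $(Y,\mathbf x)$. Throughout, $q\ge2$ and $s\ge2$ are fixed, $n\to\infty$, and

$$n\le p,\qquad \log p\le n/\log^4n. \tag{2.1}$$

Write $F_Y$ for the distribution function of $Y$, and put

$$H(\mathcal F)=\int E\{\mathrm{pr}(Y<y\mid\mathbf x_{\mathcal F})^2\}\,dF_Y(y),\qquad \sigma_Y^2=\int\mathrm{var}\{\mathbf 1(Y<y)\}\,dF_Y(y).$$

**Definition 2.1.** For $k\notin\mathcal F$, with $0/0=0$, let

$$\omega_{k|\mathcal F}=\frac{\int\mathrm{cov}^2\{X_k-E(X_k\mid\mathbf x_{\mathcal F}),\mathbf 1(Y<y)\}\,dF_Y(y)}{\mathrm{var}\{X_k-E(X_k\mid\mathbf x_{\mathcal F})\}},\qquad \delta_{k|\mathcal F}=\frac{H(\mathcal F\cup\{k\})-H(\mathcal F)}{\sigma_Y^2}.$$

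The first quantity is the conditional CD of Zhou et al. (2020). The second is the increment used by Azadkia and Chatterjee (2021), normalized by $\sigma_Y^2$.

The covariance above is unchanged if $\mathbf 1(Y<y)$ is replaced by $\mathrm{pr}(Y<y\mid\mathbf x_{\mathcal F},X_k)-\mathrm{pr}(Y<y\mid\mathbf x_{\mathcal F})$. The Cauchy–Schwarz and Jensen inequalities therefore give

$$\omega_{k|\mathcal F}\le H(\mathcal F\cup\{k\})-H(\mathcal F),\qquad H(\mathcal F)-H(\varnothing)\le\sigma_Y^2\le1/4. \tag{2.2}$$

We assume that $Y\perp\!\!\!\perp\mathbf x\mid\mathbf x_{\mathcal A}$ for a set with $1\le|\mathcal A|\le s$, and impose one of two conditions.

(C1) $\displaystyle\min_{\mathcal F\not\supseteq\mathcal A}\max_{k\in\mathcal A\setminus\mathcal F}\omega_{k|\mathcal F}\ge\omega$.

(C2) $\displaystyle\min_{\mathcal F\not\supseteq\mathcal A}\max_{k\in\mathcal A\setminus\mathcal F}\delta_{k|\mathcal F}\ge\delta$, and $\sigma_Y^2\ge1/10$.

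Condition (C1) is Assumption A3 of Zhou et al. (2020). The bound on $\sigma_Y^2$ in (C2) holds for continuous responses and for balanced binary ones. Either condition forces every sufficient set to contain $\mathcal A$, so the active set is unique.

Denote the two classes of laws by $\mathcal P_1(q,s,\omega)$ and $\mathcal P_2(q,s,\delta)$. Let $\mathcal P_1^+$ and $\mathcal P_2^+$ be the subclasses in which $Y$ is binary and the signal bound holds for every $k\in\mathcal A$ and every $\mathcal F\not\ni k$.

**Definition 2.2.** A procedure is *sure* for a class if it always returns a set $\widehat{\mathcal A}$ of at most $p/2$ indices, and $\mathrm{pr}(\mathcal A\subseteq\widehat{\mathcal A})\ge2/3$ under every law in the class.

This asks much less than the usual sure screening property, which makes the lower bounds stronger.

## 3. A FORWARD SCREENING PROCEDURE

Let $\widehat H$ be $H$ evaluated at the empirical distribution. The following procedure has no tuning parameter.

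**Step 1.** Set $\mathcal F=\varnothing$ and $m=\lfloor\log_q(n/\log^3n)\rfloor$.

**Step 2.** Add to $\mathcal F$ an index $k\notin\mathcal F$ that maximizes $\widehat H(\mathcal F\cup\{k\})$.

**Step 3.** Repeat Step 2 until $|\mathcal F|=m$, and return $\widehat{\mathcal A}=\mathcal F$.

Once the responses are sorted, each evaluation of $\widehat H$ takes $O(n)$ operations. The total is $O(np\log n)$.

**Theorem 1.** *Assume (2.1) and fix $\varepsilon>0$.*

1. *Forward screening satisfies $\mathrm{pr}(\mathcal A\subseteq\widehat{\mathcal A})\to1$ uniformly over $\mathcal P_1(q,s,\omega)$ if $\omega\ge\log q/(3\log n)$, and uniformly over $\mathcal P_2(q,s,\delta)$ if $\delta\ge(1+\varepsilon)\log q/\log n$.*

2. *Under any law in $\mathcal P_1(q,s,\omega)$, a maximizer of $\widehat H$ over sets of size $s$ contains $\mathcal A$ with probability at least $1-2^{q^s+1}p^s\exp(-2n\omega^2/225)$. The same holds in $\mathcal P_2(q,s,\delta)$ with $\omega=\delta/10$.*

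Part 1 uses the potential argument of Bresler (2015) and Azadkia and Chatterjee (2021). We include it to fix the constant that the next section matches.

## 4. COMPUTATIONAL LOWER BOUNDS

In the sparse parity problem $\mathrm{SP}(p,s,\eta)$, an unknown set $\mathcal A$ has $s$ elements. Each example consists of a uniform vector $\mathbf b\in\{-1,1\}^p$ and the label $\prod_{k\in\mathcal A}B_k$, flipped independently with probability $\eta$. An algorithm may request any number of examples and must recover $\mathcal A$ with probability $0.9$.

(H) For every $\eta\in(0,1/2)$ there is $a_\eta>0$ such that, for every large $s$ and all large $p$, solving $\mathrm{SP}(p,s,\eta)$ takes at least $p^{a_\eta s}$ operations.

This hypothesis is standard but unproved; see Valiant (2015) and Gaitonde, Moitra and Mossel (2024). Our theorems are reductions and do not depend on it. We count arithmetic operations and draws from explicit distributions at unit cost.

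**Definition 4.1.** A class is *$\eta$-hard* if, for all large $n$, every procedure that is sure for it and takes $\tau$ operations yields an algorithm for $\mathrm{SP}(p,s,\eta)$ that takes $O\{(\tau+n^2p)\log p\}$ operations.

We also consider *statistical query procedures*. These adaptively request expectations of functions $\varphi(Y,\mathbf x)\in[-1,1]$ and receive answers with error at most $n^{-1/2}$. They must succeed however the errors are chosen.

**Theorem 2.** *For every $\eta\in(0,1/2)$ there is $c>0$ such that the following holds for every fixed $s\ge2$, under (2.1).*

1. *The class $\mathcal P_1^+(8,s,c/\log n)$ is $\eta$-hard.*

2. *For large $n$, every statistical query procedure that is sure for this class makes more than $\binom ps/(20n)$ queries.*

3. *Both statements remain true if every covariate is required to take each of its eight values with conditional probability at least $1/3240$, given all the other covariates.*

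Take $p=n$, for example. By Theorem 1, best subset search needs only $O(\log^3p)$ observations on this class. Under (H), even $p$ observations do not reduce the running time below $p^{\Omega(s)}$.

By Pinsker's inequality and (2.2), these laws also satisfy $I(Y;X_k\mid\mathbf x_{\mathcal F})\ge2c/\log n$ for all $k\in\mathcal A$ and all $\mathcal F\not\ni k$. The lower bound thus applies to Markov blanket discovery under strong faithfulness of the edges at $Y$. Part 3 shows that it is not caused by a degenerate design.

Our second result identifies the constant.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there are $\eta\in(0,1/2)$ and $q_0$ with the following property. For each $q\ge q_0$ there is $\vartheta>0$ such that, if $n\le p\le\exp(n^\vartheta)$, the class*

$$\mathcal P_2^+\left(q,\ s,\ (1-\varepsilon)\frac{\log q}{\log n}\right)$$

*is $\eta$-hard for every fixed $s\ge2$.*

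Say that *efficient screening is possible* if there is one exponent $a$ such that, for every $s$, some procedure with $O(p^a)$ operations is sure for all large $n$. Since $n\le p$, Theorems 1–3 immediately give the following.

**Corollary 1.** *Assume (H) and (2.1).*

1. *There is an absolute $c>0$ such that, for $q\ge8$, efficient screening under (C1) is possible if $\omega\log n\ge(\log q)/3$ and impossible if $\omega\log n\le c$.*

2. *For $\varepsilon$, $q$ and $p$ as in Theorem 3, efficient screening under (C2) is possible if $\delta\log_qn\ge1+\varepsilon$ and impossible if $\delta\log_qn\le1-\varepsilon$.*

In part 2 the critical sample size is roughly $q^{1/\delta}$. This is the number of cells in the largest contingency table that forward screening may need.

The idea behind Theorem 2 is as follows. Every covariate carries one bit of a parity example, which makes $\mathcal A$ the exact active set. The remaining bits supply the signal condition.

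For small working sets, the signal comes from a weak latent factor shared by all covariates, active or not. About $\log n$ covariates are needed to explain this factor away. But that many covariates also identify a row of a hidden table with $n^3$ rows. Given the row, the active covariates are correlated with $Y$ again. A sample of size $n$ almost never meets a row twice, so it carries no trace of this second signal.

Theorem 3 needs two more devices. One spends the variance of the response evenly over the first $\log_qn$ steps. The other hides a table with only slightly more than $n$ rows, although rows then repeat often.

## 5. CONCLUDING REMARKS

Under (H), the signal condition of forward screening supports fast screening of categorical covariates only down to order $1/\log n$. Guarantees for polynomially small signals need further assumptions on the covariates or on the regression. The hard laws are constructed for the purpose, so the results limit uniform guarantees and say nothing about a typical data set.

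Three questions remain open. We do not know the threshold for covariates with fewer than eight levels. The constant under (C2) is determined only as $q$ grows. The constant for the CD itself is not determined.

## APPENDIX: LEMMAS AND PROOFS OF THEOREMS

### Appendix A: Some Lemmas

"With high probability" means with probability tending to one, and $n$ is always taken large enough.

**Lemma 1.** *For every $\mathcal F$ and $u>0$,*
$$\mathrm{pr}\{|\widehat H(\mathcal F)-H(\mathcal F)|>7u\}\le2^{q^{|\mathcal F|}+1}\exp(-2nu^2).$$

*Proof.* An empirical distribution function has uniform error above $u$ with probability at most $2\exp(-2nu^2)$ (Massart, 1990). For each set $S$ of values of $\mathbf x_{\mathcal F}$, apply this to the variable equal to $Y$ on $\{\mathbf x_{\mathcal F}\in S\}$ and to $+\infty$ elsewhere. Outside an event of the stated probability, every $\mathrm{pr}(\mathbf x_{\mathcal F}\in S,Y<y)$ is then estimated within $u$.

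Put $a_z(y)=\mathrm{pr}(\mathbf x_{\mathcal F}=z,Y<y)$ and $b_z=a_z(\infty)$. The vectors $(a_z(y))_z$ and $(b_z)_z$ are estimated within $2u$ in $\ell_1$. On $0\le a\le b$, the partial derivatives of $a^2/b$ are bounded by 2 and 1. So $h(y)=\sum_za_z(y)^2/b_z$ is estimated within $6u$.

Finally, $H(\mathcal F)=\int h\,dF_Y$, and $h$ is monotone with values in $[0,1]$. Replacing $F_Y$ by its empirical version costs at most $u$. □

**Lemma 2.** *Let a table have $N$ rows, at most $p$ columns, and independent entries uniform on $r$ symbols. Fix $t$ and a notion of closeness under which a uniform word of length $t$ is close to any given word with probability at most $\kappa$. Call a row* shadowed *on a set of $t$ columns if it is close there to an earlier row. With probability at least $1-p^t\exp(-2Nu^2)$, on every set of $t$ columns the fraction of shadowed rows is at most $N\kappa+u$.*

*Proof.* Given the earlier rows, a row is shadowed with probability at most $N\kappa$. Apply the Azuma–Hoeffding inequality and a union bound. □

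Unless stated otherwise, close means equal, so $\kappa=r^{-t}$. An unshadowed row is then recovered from its $t$ entries as the first row that matches them.

Next consider laws of $(U,\mathbf z)$, where $U\in\{-1,1\}$ and $\mathbf z=(Z_1,\dots,Z_p)$. Put

$$\Delta_{k|\mathcal F}=E\,\mathrm{var}(U\mid\mathbf z_{\mathcal F})-E\,\mathrm{var}(U\mid\mathbf z_{\mathcal F},Z_k)\ \ge0.$$

**Lemma 3.** *Suppose a discrete variable $J$ can be recovered from $(\mathbf z_{\mathcal F},Z_k)$ with error probability $e$. Let $\Delta^{(j)}_{k|\mathcal F}$ be computed given $J=j$. Then*
$$\Delta_{k|\mathcal F}\ge\sum_j\mathrm{pr}(J=j)\,\Delta^{(j)}_{k|\mathcal F}-4e.$$

*Proof.* Conditioning on $J$ can only lower the first expected variance. For the second, insert the estimate of $J$ into the best predictor that knows $J$. This raises the mean squared error by at most $4e$. □

A *camouflage* assigns a random law $Q_{\mathcal A}$ of $(U,\mathbf z)$ to each set $\mathcal A$ of size $s$, subject to one requirement. Uniformly in $\mathcal A$, the law $E(Q_{\mathcal A}^{\otimes n})$ of a sample must be within $o(1)$ in total variation of a law $\Pi$ that does not depend on $\mathcal A$ and can be sampled in $O(n^2p)$ operations.

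Fix $\rho\in(0,1)$ and write $\chi=\chi_{\mathcal A}=\prod_{k\in\mathcal A}B_k$. The *anchored law* first draws $(U,\mathbf z)$ from $Q_{\mathcal A}$. It then draws $(\mathbf b,Y)\in\{-1,1\}^{p+1}$ with probabilities

$$2^{-p-1}(1+\rho U\chi)(1+\rho Y\chi). \tag{A.1}$$

The covariate $X_j$ is a one-to-one code for the pair $(B_j,Z_j)$.

**Lemma 4.**

1. *Under the anchored law, $Y\perp\!\!\!\perp\mathbf x\mid\mathbf x_{\mathcal A}$. For $k\in\mathcal A$, $\mathcal F\not\ni k$ and any function $f$,*
$$E\{E(Y\mid\mathbf x_{\mathcal F},X_k)-E(Y\mid\mathbf x_{\mathcal F})\}^2\ge\rho^4\Delta_{k|\mathcal F},$$
$$E\,\mathrm{cov}\{Y,B_k+f(Z_k)\mid\mathbf x_{\mathcal F}\}=\rho^2E\,\mathrm{cov}\{U,f(Z_k)\mid\mathbf z_{\mathcal F}\}.$$

2. *Suppose $2\rho/(1+\rho^2)\le1-2\eta$. If the anchored law of a camouflage lies in a class, with active set $\mathcal A$, with high probability uniformly in $\mathcal A$, then that class is $\eta$-hard.*

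*Proof.* By (A.1), $E(Y\mid U,\mathbf z,\mathbf b)=\rho\chi$, which gives the conditional independence.

Summing (A.1) over $B_k$ gives $2^{-p}(1+\rho^2UY)$. Hence $\mathbf b_{\mathcal F}$ is independent of $(U,\mathbf z,Y)$, and $E(Y\mid U,\mathbf z)=\rho^2U$. It follows that
$$E(Y\mid\mathbf x_{\mathcal F})=\rho^2E(U\mid\mathbf z_{\mathcal F}),\qquad E(Y\mid\mathbf x_{\mathcal F},Z_k)=\rho^2E(U\mid\mathbf z_{\mathcal F},Z_k).$$
This proves the inequality, because $X_k$ determines $Z_k$. It also proves the identity for the term $f(Z_k)$. Since $s\ge2$, the bit $B_k$ is uniform and independent of $(U,\mathbf z,Y)$. So $E[B_k\{Y-E(Y\mid\mathbf x_{\mathcal F})\}]=0$, and part 1 follows.

For part 2, take a parity example $(\mathbf b,e_0\chi)$, where the noise $e_0$ has mean $1-2\eta$. Independently draw signs $(e_1,e_2)$ with probabilities

$$\tfrac14\left\{1+\frac{\rho(e_1+e_2)}{1-2\eta}+\rho^2e_1e_2\right\},$$

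which are nonnegative by assumption. The signs $e_0e_1$ and $e_0e_2$ each have mean $\rho$, and their product has mean $\rho^2$. They are therefore independent.

Put $U=e_1e_0\chi$ and $Y=e_2e_0\chi$. Then $U$ is uniform, and given $U$ the pair $(\mathbf b,Y)$ has law (A.1). By rejection we can sample (A.1) for any prescribed $U$, using two examples on average.

Now permute the coordinates of the parity examples uniformly at random. Draw a sample from $\Pi$ and attach $(\mathbf b,Y)$ to each observation, giving up in the unlikely event that $4n$ examples do not suffice. Run the screening procedure and undo the permutation.

The input is within $o(1)$ in total variation of a sample from the random anchored law. So each active index is returned with probability at least $2/3-o(1)$. Given the permuted active set and the output, the position of any inactive index is uniform on the other $p-s$ positions. So it is returned with probability at most $1/2+o(1)$.

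Repeat this $O(\log p)$ times and keep the indices returned in more than $7/12$ of the runs. By Hoeffding's inequality, the result is $\mathcal A$ with probability at least $0.9$. □

We now build three camouflages, each with $Z_j=(C_j,D_j)$ and $C_j\in\{-1,1\}$. They treat all sets $\mathcal A$ symmetrically, so the bounds are uniform in $\mathcal A$. Put $L=\lceil33\log n\rceil$.

**Lemma 5.** *Let $\gamma>0$ satisfy $\gamma\to0$ and $\gamma^{-2}\le L$. There is a camouflage with $D_j\in\{-1,1\}$ for which, with high probability,*

$$\Gamma_{k|\mathcal F}:=E\,\mathrm{cov}(U,C_k\mid\mathbf z_{\mathcal F})\ge\gamma/10$$

*for all $k\in\mathcal A$ and all $\mathcal F\not\ni k$ with $|\mathcal F|\le\gamma^{-2}$ or $|\mathcal F|\ge L$. In particular, $\Delta_{k|\mathcal F}\ge\gamma^2/100$ for these sets.*

*Proof.* *Construction.* Define a law $P_0$ as follows. Let $V$ be a uniform sign. Given $V$, let $U,C_1,\dots,C_p$ be independent signs with $E_0(U\mid V)=V/2$ and $E_0(C_j\mid V)=\gamma V$. Put

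$$g=\frac16\Big(U-\frac V2\Big)-\frac1{8s}\sum_{l\in\mathcal A}(C_l-\gamma V).$$

Then $E_0g=0$ and $|g|\le1/2$.

Draw a table of independent uniform signs with $N=n^3$ rows. Each row has a label $\xi$ and one entry for each $j\notin\mathcal A$. Given the table, $Q_{\mathcal A}$ picks a uniform row and then does the following independently.

- It draws $(V,U,C_1,\dots,C_p)$ from $(1+\xi g)P_0$.
- For $j\notin\mathcal A$, it sets $D_j$ to the row's entry, flipped with probability $1/16$.
- For $k\in\mathcal A$, it draws a fresh uniform sign $D_k$.

The $n$ sampled rows are distinct with probability at least $1-1/n$. In that case, averaging over the table gives $n$ independent draws from $P_0$ with independent uniform $D_j$. This law does not depend on $\mathcal A$, so we have a camouflage.

*A formula for the signal.* Fix the table, and let $w=E(\xi\mid D_{\mathcal F})$. Given $D_{\mathcal F}$, the law of $(V,U,C_1,\dots,C_p)$ is $(1+wg)P_0$.

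Let $\widetilde U$ and $\widetilde C$ be $U$ and $C_k$ centered at their $P_0$-means given $C_{\mathcal F}$. Put
$$\bar g=E_0(g\mid C_{\mathcal F}),\qquad h_1=E_0(\widetilde Ug\mid C_{\mathcal F}),\qquad h_2=E_0(\widetilde Cg\mid C_{\mathcal F}).$$
Bayes' formula gives

$$\mathrm{cov}(U,C_k\mid\mathbf z_{\mathcal F})=\frac{E_0\{\widetilde U\widetilde C(1+wg)\mid C_{\mathcal F}\}}{1+w\bar g}-\frac{w^2h_1h_2}{(1+w\bar g)^2}.$$

Given $D_{\mathcal F}$, the density of $C_{\mathcal F}$ with respect to $P_0$ is $1+w\bar g$. Therefore

$$\Gamma_{k|\mathcal F}=E_0(\widetilde U\widetilde C)+E(w)E_0(\widetilde U\widetilde Cg)+E\left[w^2E_0\left\{\frac{-h_1h_2}{1+w\bar g}\right\}\right], \tag{A.2}$$

where $w$ is held fixed inside $E_0$.

*Bounding the terms.* Let $v=\mathrm{var}_0(V\mid C_{\mathcal F})\le1$ and $a=|\mathcal F\cap\mathcal A|\le s-1$. The law of total covariance, conditioning on $V$, gives $E_0(\widetilde U\widetilde C\mid C_{\mathcal F})=\gamma v/2$ and

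$$h_1=\frac18+\frac{a\gamma v}{16s}\ge\frac18,\qquad h_2=-\frac{1-\gamma^2-a\gamma^2v}{8s}\le-\frac1{16s}.$$

Let $p_+$ and $p_-$ be the mass functions of $C_{\mathcal F}$ given $V=1$ and $V=-1$. Then $E_0v^{1/2}=\sum(p_+p_-)^{1/2}=(1-\gamma^2)^{|\mathcal F|/2}$, so $E_0v\ge(1-\gamma^2)^{|\mathcal F|}$.

The mean $E(w)$ is the average of the $N$ labels. With high probability it is at most $1/n$ in absolute value. Since $1/2\le1+w\bar g\le3/2$, formula (A.2) yields

$$\Gamma_{k|\mathcal F}\ge\frac\gamma2(1-\gamma^2)^{|\mathcal F|}-\frac1{2n}+\frac{E(w^2)}{192s}. \tag{A.3}$$

If $|\mathcal F|\le\gamma^{-2}$, the first term is at least $\gamma/8$, and the claim follows.

*Large sets.* If $|\mathcal F|\ge L$, then $\mathcal F$ contains $t=\lceil32\log n\rceil$ inactive indices. Apply Lemma 2 with $u=1/100$, calling two words close if they differ in at most $t/4$ places. Here $\kappa\le e^{-t/8}\le n^{-4}$. With high probability, at most a fraction $1/50$ of the rows is shadowed on any $t$ columns.

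Decode to the first row within distance $t/8$ of the observed word. This is correct if the true row is unshadowed and at most $t/8$ of its entries were flipped. The error probability is thus at most $1/8$, so $E(w^2)\ge1/2$. Now (A.3) gives $\Gamma_{k|\mathcal F}\ge1/(400s)\ge\gamma/10$.

Finally, $\Delta_{k|\mathcal F}\ge\Gamma_{k|\mathcal F}^2$ by the Cauchy–Schwarz inequality. □

For the next two lemmas, fix $\zeta\in(0,1/100)$ and an integer $r\ge2$, and let $D_j$ take $r$ values. Put

$$T=\lceil(1+2\zeta)\log_rn\rceil,\qquad T_0=\lfloor\zeta T/100\rfloor.$$

Then $T_0\to\infty$ and $T\le L$.

**Lemma 6.** *Suppose $\log p\le2^{T_0/8}$. There is a camouflage for which, with high probability, $|EU|\le2r^{-1/4}$ and*
$$\Delta_{k|\mathcal F}\ge(1-15r^{-1/4})/T\quad\text{for all }k\notin\mathcal F\text{ and }T_0\le|\mathcal F|<T.$$

*Proof.* For each *level* $t\in\{T_0+1,\dots,T\}$, draw a table with $N_t=\lceil r^{t-1/2}\rceil$ independent uniform rows $(U,D_1,\dots,D_p)$. Draw also an index table with $N_*=(T-T_0)\lceil2^{T_0/2}\rceil$ independent uniform rows $(C_1,\dots,C_p)$, divided equally among the levels.

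An observation picks a uniform row of the index table, and then a uniform row of the table at the corresponding level. Nothing depends on $\mathcal A$, and the tables have $O(n^2p)$ entries. So this is a camouflage.

With high probability the following three statements hold for all levels $t$, all $\mathcal F$ of size $t-1$ and all $k\notin\mathcal F$. The stated failure probabilities are negligible, even after summing over $t$, because $\log p\le2^{T_0/8}$.

(i) The level can be recovered from $C_{\mathcal F}$ with error at most $N_*2^{-T_0}+2^{-T_0/8}=o(1/T)$. This is Lemma 2 for $T_0$ columns, with failure probability at most $p^{T_0}\exp(-2^{T_0/4})$.

(ii) At level $t$, the row can be recovered from $(D_{\mathcal F},D_k)$ with error at most $3r^{-1/2}$. This is Lemma 2 with $u=r^{-1/2}$, and fails with probability at most $p^t\exp(-2N_t/r)$. Hence $E\,\mathrm{var}(U\mid D_{\mathcal F},D_k)\le12r^{-1/2}$ at this level.

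(iii) At level $t$, we have $E|E(U\mid D_{\mathcal F})|\le2r^{-1/4}$. Indeed, the left side is the largest table average of $Uf(D_{\mathcal F})$ over the $2^{r^{t-1}}$ sign-valued functions $f$. By Hoeffding's inequality, the bound fails with probability at most $p^t2^{r^{t-1}}\exp(-2r^{t-1})$. Hence $E\,\mathrm{var}(U\mid D_{\mathcal F})\ge1-2r^{-1/4}$ and $|EU|\le2r^{-1/4}$ at this level.

Given the level, the $C_j$ are independent of $(U,D_1,\dots,D_p)$. So (ii) and (iii) give $\Delta^{(t)}_{k|\mathcal F}\ge1-14r^{-1/4}$ at level $t=|\mathcal F|+1$. This level has probability at least $1/T$. Lemma 3 and (i) complete the proof. □

**Lemma 7.** *There is a camouflage for which, with high probability, $\Delta_{k|\mathcal F}\ge1/(10s)$ for all $k\in\mathcal A$ and all $\mathcal F\not\ni k$ with $T\le|\mathcal F|\le L$.*

*Proof.* *Construction.* Put $R=\lceil1/\zeta\rceil$, $K=L^2$, $\theta=1/(2L)$ and $N=\lceil4n^{1+\zeta}\rceil$. Define weights and probabilities by

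$$\lambda_0=n^{-\zeta},\quad\pi_0=1-\frac1{KR};\qquad\lambda_i=iK\lambda_0,\quad\pi_i=\frac1{KR^2}\quad(1\le i\le R).$$

Set $\nu_0=1$, and choose $\nu_1,\dots,\nu_R$ so that

$$\sum_{i=0}^R\nu_i\pi_ie^{-\lambda_i}\lambda_i^\ell=0,\qquad\ell=2,\dots,R+1. \tag{A.4}$$

These equations read $\sum_{i\ge1}(\nu_ie^{-\lambda_i})i^\ell=-\pi_0R^2e^{-\lambda_0}K^{1-\ell}$. The matrix $(i^\ell)$ is fixed and invertible, and $\lambda_i\to0$. So $\nu_i=O(1/K)=o(\theta)$ for $i\ge1$.

On $\{0,1\}^{\mathcal A}$, let $\mu$ be the product Bernoulli$(\theta)$ law and let $\mu'$ be uniform on the $s$ unit vectors. Since $\mu'\le2\mu/\theta$, each $\mu_i=\mu+\nu_i(\mu'-\mu)$ is a probability law. Note that $\mu_0=\mu'$.

Draw $N$ independent rows. Each row has a class $i$, drawn from $\pi$, and then these independent parts:

- uniform symbols $D_j$ and uniform signs $M_j$, for all $j$;
- Bernoulli$(\theta)$ bits $S_j$, for $j\notin\mathcal A$;
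- a vector $S_{\mathcal A}$ with law $\mu_i$.

The law $Q_{\mathcal A}$ picks a row with probability proportional to its weight $\lambda_i$. It draws a fresh uniform sign $U$, and reports $D_j$ and $C_j=M_jU^{S_j}$.

*This is a camouflage.* Let $\Pi$ be the law of a sample when every $\mu_i$ is replaced by $\mu$. It does not depend on $\mathcal A$ and can be sampled in $O(n^2p)$ operations.

In both versions, let each row produce a Poisson$(\lambda_i)$ number of observations, and list all observations in random order. Given the table and the total number, they are independent draws from the law that the table defines. With high probability there are at least $n$ of them. It therefore suffices to compare these Poisson samples.

Averaged over the table, the blocks of observations from different rows are independent and identically distributed. The block size has the same law in both versions. In a block of size one, the signs $M_j$ conceal all the $S_j$.

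For $2\le\ell\le R+1$, the probability that the size is $\ell$ and $S_{\mathcal A}=\sigma$ equals
$$\sum_{i=0}^R\pi_ie^{-\lambda_i}\lambda_i^\ell\,\mu_i(\sigma)/\ell!.$$
By (A.4) this is the same in both versions. Given the size and $S_{\mathcal A}$, the block does not depend on the class.

The two block laws thus differ only on sizes above $R+1$. The total variation distance between the Poisson samples is at most $N(RK\lambda_0)^{R+2}=O(n^{-\zeta}K^{R+2})\to0$.

*The signal.* The mean weight of a row is at most $2\lambda_0$. By Chebyshev's inequality, with high probability the total weight lies between $N\lambda_0$ and $3N\lambda_0$. Every row then has probability between $1/(3N)$ and $RK/N$.

A row has $S_k=1$ and $S_{\mathcal F}=0$ with probability at least $\pi_0(1-\theta)^L/s\ge\pi_0/(2s)$. Apply Hoeffding's inequality and a union bound over at most $s(p+1)^L$ pairs $(k,\mathcal F)$. With high probability, at least $N/(3s)$ rows have this property for every pair.

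Given such a row, $\mathbf z_{\mathcal F}$ is constant and $C_k$ determines $U$. The conditional value of $\Delta_{k|\mathcal F}$ is therefore one.

By Lemma 2 with $u=n^{-\zeta/4}$, with high probability the row can be recovered from any $T$ of the $D_j$ with error at most $RK(Nr^{-T}+u)=o(1)$. Lemma 3 now gives $\Delta_{k|\mathcal F}\ge1/(9s)-o(1)$. □

### Appendix B: Proofs of Theorems

**Proof of Theorem 1.** Let $d=\omega$ under (C1), and $d=\delta\sigma_Y^2$ under (C2). By (2.2) and the definition of $\delta_{k|\mathcal F}$, every $\mathcal F\not\supseteq\mathcal A$ has a one-element extension that raises $H$ by at least $d$.

For part 1, take $u=(\log n)^{-5/4}$. By (2.1), $q^m+m\log(p+1)=O(n/\log^3n)=o(nu^2)$. So by Lemma 1, with high probability $|\widehat H-H|\le7u$ on all sets of size at most $m$.

Suppose that $\mathcal A\not\subseteq\widehat{\mathcal A}$ on this event. Each of the $m$ steps then raised $H$ by at least $d-14u$, so
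$$md\le\sigma_Y^2+14mu=\sigma_Y^2+o(1).$$
Under (C1), $md\ge1/3-o(1)$ while $\sigma_Y^2\le1/4$. Under (C2), $md\ge\{1+\varepsilon-o(1)\}\sigma_Y^2$ with $\sigma_Y^2\ge1/10$. Both cases give a contradiction.

For part 2, note that $H$ attains its maximum $H(\mathcal A)$ on every superset of $\mathcal A$. On every other set it is at most $H(\mathcal A)-d$. Apply Lemma 1 with $u=d/15$ to all sets of size $s$. □

**Proof of Theorem 2.** Take Lemma 5 with $\gamma^2=1/L$, so that its bound covers every $\mathcal F\not\ni k$. Anchor it with $\rho=(1-2\eta)/2$, which satisfies the condition of Lemma 4. Use the code

$$X_j=\tfrac92+2C_j+B_j+\tfrac12D_j\in\{1,\dots,8\}.$$

For $k\in\mathcal A$, the sign $D_k$ is independent of everything else. Lemma 4 then gives $E\,\mathrm{cov}(Y,X_k\mid\mathbf x_{\mathcal F})=2\rho^2\Gamma_{k|\mathcal F}$.

Only $y=1$ contributes to the integral in Definition 2.1, and $\mathbf 1(Y<1)=(1-Y)/2$. Also $\mathrm{pr}(Y=1)\ge1/4$ and $\mathrm{var}(X_k)\le49/4$. Hence

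$$\omega_{k|\mathcal F}\ge\frac{\rho^4\Gamma_{k|\mathcal F}^2}{49}\ge\frac{\rho^4}{4900L}\ge\frac c{\log n},$$

where $c$ depends only on $\eta$. Part 1 follows from Lemma 4.

For part 3, consider the joint probability of the row, $V$, $U$ and $\mathbf x$. Changing one covariate changes each of the factors $1+\xi g$, $1+\gamma VC_j$ and $1+\rho U\chi$ by a ratio of at most 3. It changes the factor for $D_j$ by a ratio of at most 15. The overall bound 405 survives summation over the latent variables. Each value therefore has conditional probability at least $1/(8\cdot405)$. The proofs of parts 1 and 2 use only these laws.

For part 2, let $\bar P_{\mathcal A}$ be the anchored law averaged over the table. Let $P_*$ have the same law of $(U,\mathbf z,Y)$, with $\mathbf b$ uniform and independent. It does not depend on $\mathcal A$. By (A.1),

$$\frac{d\bar P_{\mathcal A}}{dP_*}=1+\chi_{\mathcal A}\psi,\qquad\psi=\frac{\rho(U+Y)}{1+\rho^2UY},\qquad|\psi|\le1.$$

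We now follow Blum et al. (1994). The functions $\chi_{\mathcal A}\psi$ are orthogonal under $P_*$. By Bessel's inequality, for any query $\varphi$, at most $4n$ sets $\mathcal A$ satisfy $|\bar P_{\mathcal A}\varphi-P_*\varphi|>n^{-1/2}/2$.

Under the anchored law, the expectation of $\varphi$ is an average over $n^3$ independent rows, with mean $\bar P_{\mathcal A}\varphi$. By Hoeffding's inequality, it deviates by more than $n^{-1/2}/2$ with probability at most $2\exp(-n^2/8)$.

Draw $\mathcal A$ uniformly, draw the table, and answer $P_*\varphi$ whenever this is admissible. Compare this run with one that always receives $P_*\varphi$. The latter is independent of $\mathcal A$ and the table, so its output contains $\mathcal A$ with probability at most $2^{-s}\le1/4$.

With at most $\binom ps/(20n)$ queries, the two runs differ with probability at most $1/5+2p^s\exp(-n^2/8)=1/5+o(1)$. The success probability is then at most $0.45+o(1)$. A sure procedure would achieve at least $2/3-o(1)$. □

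**Proof of Theorem 3.** Let $r=\lfloor q/12\rfloor$. Mix independent copies of the camouflages of Lemmas 5, 6 and 7 with probabilities $\zeta$, $1-2\zeta$ and $\zeta$, taking $\gamma^{-2}=T_0$ in Lemma 5. Append the label of the chosen component to every $Z_j$.

A sample uses each component at most $n$ times, so the mixture is a camouflage. After anchoring, each covariate has at most $12r\le q$ values. The assumption of Lemma 6 holds when $\log p\le n^\vartheta$ for a small enough $\vartheta=\vartheta(\zeta,r)>0$.

The label can be read from $Z_k$. By Lemma 3, $\Delta_{k|\mathcal F}$ is at least the weighted sum of its values in the three components. With high probability, for all $k\in\mathcal A$ and $\mathcal F\not\ni k$,

$$\Delta_{k|\mathcal F}\ge\begin{cases}\zeta/(100T_0)\ge1/T,&|\mathcal F|\le T_0\ \text{ or }\ |\mathcal F|\ge L,\\[2pt](1-2\zeta)(1-15r^{-1/4})/T,&T_0\le|\mathcal F|<T,\\[2pt]\zeta/(10s)\ge1/T,&T\le|\mathcal F|\le L.\end{cases}$$

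For a response with values $\pm1$,
$$\delta_{k|\mathcal F}=E\{E(Y\mid\mathbf x_{\mathcal F},X_k)-E(Y\mid\mathbf x_{\mathcal F})\}^2/\mathrm{var}(Y).$$
Since $\mathrm{var}(Y)\le1$, Lemma 4 gives

$$\delta_{k|\mathcal F}\ge\{1-o(1)\}\,\rho^4\,\frac{(1-2\zeta)(1-15r^{-1/4})}{1+2\zeta}\cdot\frac{\log r}{\log n}.$$

Choose $\zeta$ small, $\rho$ close to one and $q_0$ large, all depending only on $\varepsilon$. The right side then exceeds $(1-\varepsilon)\log q/\log n$ for every $q\ge q_0$.

The same choices can ensure $|EY|\le|EU|\le2\zeta+2r^{-1/4}\le1/10$. This gives $\sigma_Y^2=\mathrm{pr}(Y=1)^2\,\mathrm{pr}(Y=-1)\ge1/10$. The anchored law thus lies in the stated class with high probability. Define $\eta>0$ by $1-2\eta=2\rho/(1+\rho^2)$, and apply Lemma 4. □
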